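\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\spn}{span}

\title{Bound constrained quadratic minimization\\ exploiting eigenvalue clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many Hessian--vector products a deterministic method needs, in unrestricted dimension, to minimize a convex quadratic over a box to relative accuracy $\epsilon\le e^{-4}$. Other arithmetic is not counted. The eigenvalues lie in a compact set $E$ with least element $a$ and largest element $L\ge2a$, except for at most $r\ge1$ eigenvalues in $[\mu,a)$, where $0<\mu\le a/2$. Let $d$ be the least degree of a polynomial $p$ with $p(0)=1$ and $|p|\le\mu/L$ on $E$. We give a method that uses $O(rd+\sqrt{L/a}\,\ln(1/\epsilon))$ products, and prove that this is optimal up to an absolute constant when $\mu\le a^2/(64r^4L)$. If instead $E$ is a union of intervals of length at least $\omega L$, the smaller of this bound and the classical accelerated bound is optimal up to a factor $O(\ln^2(L/(\omega\mu)))$. Thus gaps in the spectrum lower the cost of each small eigenvalue, but they do not improve the linear rate. Solving the unconstrained problem in the free variables can be far from optimal. With three distinct eigenvalues, $\mu\le a^2/(64r^4L)$ and fixed $\epsilon$, conjugate gradients on the optimal face can need order $r\sqrt{L/a}\,\ln(L/\mu)$ iterations, whereas the new method needs $O(r+\sqrt{L/a})$ products.
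\end{abstract}

\noindent\textbf{AMS classification.} 90C20; 90C25; 90C60; 65F10

\section{Introduction}

This paper is concerned with the bound constrained problem
\begin{equation}\label{eqpro}
\min_{x\in\Omega}~~f(x)=\frac12x^TAx-b^Tx,
\end{equation}
where $\Omega\subset\R^n$ is a product of closed intervals and $A$ is symmetric with eigenvalues $0<\mu\le\lambda_1\le\dots\le\lambda_n\le L$. We write $\kappa=L/\mu$, and denote the solution by $x^*$ and the optimal value by $f^*$. Given $x_0\in\Omega$, the task is to find $x\in\Omega$ with
\begin{equation}\label{acc}
f(x)-f^*\le\epsilon\,(f(x_0)-f^*).
\end{equation}

Without constraints, the effect of the spectrum is described by residual polynomials. For a nonempty compact set $E\subset(0,\infty)$ and $0<\eta<1$, let
\begin{equation}\label{defd}
\delta_k(E)=\min_{\deg p\le k,\;p(0)=1}\ \max_{t\in E}|p(t)|,
\qquad
d(E,\eta)=\min\{k:\delta_k(E)\le\eta\}.
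\end{equation}
If $E$ contains the spectrum, the conjugate gradient (CG) method achieves \eqref{acc} in $d(E,\sqrt\epsilon)$ iterations. Greenbaum \cite{greenbaum} showed that this estimate is sharp, and Nemirovsky \cite{nemirovsky} showed that Krylov methods are essentially optimal in high dimension. The degree is small when the eigenvalues are clustered. Isolated eigenvalues were analyzed by Axelsson and Lindskog \cite{axelsson}, and rapidly decaying spectra by Liu et al.\ \cite{liu}. The stepsizes of Barzilai and Borwein \cite{bb} and of Dai and Yang \cite{daiyang} bring spectral information into the gradient method.

With constraints, the standard guarantee involves only $\kappa$. Nesterov's accelerated method achieves \eqref{acc} in
\begin{equation}\label{nest}
\lceil\sqrt\kappa\,\ln(2/\epsilon)\rceil
\end{equation}
iterations, see \cite{nesterov} and \cite[Theorem 10.42]{beck}. Recently, Upadhyaya et al.\ \cite{proxitem} found the exact optimal distance bound of span-based methods for general smooth strongly convex composite problems. Methods designed for \eqref{eqpro} usually identify a face of $\Omega$ and apply CG on it \cite{dostal,more,schmelzer}.

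Huang, Dai, Liu and Zhang \cite{hdlz} designed stepsizes that exploit the spectrum, tested them on Hessians with separated clusters, and extended them to bound constraints. Their extension rests on the observation that gradient projection usually ends up solving an unconstrained problem in the free variables. Accordingly, they erase the entries of the gradient difference that belong to variables which did not move. A related rule is studied in \cite{crisci}. However, the eigenvalues of a principal submatrix of $A$ can fill every gap in the spectrum of $A$ \cite{fanpall}. It is therefore unclear whether the clusters of $A$ are of any use once bounds are active, and whether the erased entries matter.

In this paper we answer these two questions in terms of oracle complexity. Let $\cA(E,r,\mu)$ be the class of symmetric matrices, of any order, that have at most $r$ eigenvalues in $[\mu,\min E)$, counted with multiplicity, and all other eigenvalues in $E$. A \emph{method} is a deterministic procedure that is given $b$, $\Omega$, $x_0$, $\epsilon$ and the class, requests products $Av$ for adaptively chosen $v\in\R^n$, and returns a point of $\Omega$. Only the products are counted, so an evaluation of $f$ and $\nabla f$ costs one unit. Let $N=N(E,r,\mu,\epsilon)$ be the least number of products with which some method achieves \eqref{acc} on every problem \eqref{eqpro} with $A\in\cA(E,r,\mu)$.

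\begin{theorem}\label{main}
Let $a=\min E$, $L=\max E$ and $\kappa=L/\mu$. Suppose that
\begin{equation}\label{stand}
2\mu\le a\le L/2,\qquad r\ge1,\qquad 0<\epsilon\le e^{-4},
\end{equation}
and set
\[
N_0=\min\Big\{\sqrt\kappa\,\ln\frac1\epsilon,\ \ r\,d(E,1/\kappa)+\sqrt{\frac La}\,\ln\frac1\epsilon\Big\}.
\]
There are absolute constants $C_1,C_2>0$ such that the following hold.
\begin{itemize}
\item[(i)] $N\le C_1N_0$. This bound remains valid if $\Omega$ may be any nonempty closed convex set.
\item[(ii)] If $\mu\le a^2/(64r^4L)$, then $N\ge C_2\big(r\,d(E,1/\kappa)+\sqrt{L/a}\,\ln(1/\epsilon)\big)\ge C_2N_0$.
\item[(iii)] If $E$ is a union of intervals of length at least $\omega L>0$, then $N\ge C_2N_0/\ln^2(\kappa/\omega)$.
\end{itemize}
The lower bounds hold already for bounded boxes and for problems in which all eigenvalues below $a$ equal $\mu$, strict complementarity holds, and $x_0$ lies on the optimal face.
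\end{theorem}

For example, let $E$ consist of $m$ points and let $\mu$ be sufficiently small. Without constraints CG terminates in $r+m$ iterations. With bounds, $N$ is of order $rm+\sqrt{L/a}\,\ln(1/\epsilon)$. So the linear rate depends only on the convex hull of $E$, while the clusters determine the cost of the small eigenvalues. This cost is paid for every copy of a multiple eigenvalue. We also show that for $m=2$, under the condition in (ii), Krylov methods on the optimal face can need order $r\sqrt{L/a}\,\ln\kappa$ iterations. The entries of $Av$ at the active variables therefore carry information that these methods miss.

Our algorithm uses Nesterov's estimate sequences \cite{nesterov}, deflation \cite{nicolaides}, an additive two-level preconditioner \cite{carpentieri}, and polynomial filtering of small eigenvalues \cite{golub}. With random starting vectors, one could approximate the small eigenvectors in advance by filtered subspace iteration, at a cost that in general depends on $n$. Here the deflation space is instead enlarged whenever a dual certificate fails, and a failure wastes only $O(d(E,1/\kappa))$ products. The lower bounds use the resisting oracle of \cite{nemirovsky} and the extremal weights of \cite{deboor,greenbaum}. Chains in which two operators must act in turn are familiar from distributed optimization \cite{arjevani,scaman}. The new constructions are a chain whose links have arbitrary prescribed spectra and whose error is computed exactly, and a polynomial argument in two variables.

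Section~\ref{sec2} introduces a spectral test and the algorithm built on it, and Section~\ref{sec3} proves its complexity bound. Section~\ref{sec4} contains the lower bounds and completes the proof of Theorem~\ref{main}. Section~\ref{sec5} compares the algorithm with methods that work on the optimal face. Section~\ref{sec6} lists what remains open.

\section{Method for constrained quadratics}\label{sec2}

In this section and the next, $\Omega$ is any nonempty closed convex set, $\mu I\preceq A\preceq LI$ and $\kappa=L/\mu\ge4$. The method has two parameters, a number $a\in[2\mu,L]$ and an integer $D\ge1$.

\subsection{A spectral test}

We begin with classical facts about \eqref{defd}. Taking powers of a polynomial gives
\begin{equation}\label{power}
d(E,\eta^j)\le j\,d(E,\eta),\qquad j=1,2,\dots.
\end{equation}
For a finite set $S\subset(0,\infty)$ define
\[
c_t=\prod_{t'\in S\setminus\{t\}}\frac{t'}{t'-t}\quad(t\in S),\qquad \Lambda(S)=\sum_{t\in S}|c_t|.
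\]
The signs of the $c_t$ alternate, starting with a plus. By Lagrange interpolation,
\begin{equation}\label{lagr}
p(0)=\sum_{t\in S}c_t\,p(t)\qquad\text{if }\deg p<|S|.
\end{equation}
In particular, $\delta_k(E)\ge1/\Lambda(S)$ for every $S\subset E$ with $k+1$ points.

\begin{lemma}\label{lmalt}
The minimum $\delta=\delta_k(E)$ is attained by a polynomial $p$ whose zeros are real and at least $\min E$, and which satisfies $p(\min E)=\delta$. If $\delta>0$, there is a set $S\subset E$ of $k+1$ points on which $p$ takes the values $\delta,-\delta,\delta,\dots$ in turn, and $\Lambda(S)=1/\delta$.
\end{lemma}

\begin{proof}
The case $k=0$ is trivial. If $|E|\le k$, take $p(t)=\prod_{\zeta\in E}(1-t/\zeta)$. Otherwise $\delta>0$. The alternation theorem for the Haar system $t,\dots,t^k$ \cite{cheney} gives points $t_0<\dots<t_k$ of $E$ at which the minimizer $p$ equals $\pm\delta$ with alternating signs. Hence $p$ has $k$ zeros in $(t_0,t_k)$ and is positive and decreasing on $[0,t_0]$. It follows that $\delta\ge p(\min E)\ge p(t_0)=\delta$. Finally, \eqref{lagr} gives $1=\delta\Lambda(S)$.
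\end{proof}

For an interval $[t_-,t_+]$ and $k\ge1$, the set $S$ consists of the Chebyshev points $t_-+(t_+-t_-)\sin^2\frac{\pi l}{2k}$, $0\le l\le k$, and
\begin{equation}\label{cheb}
\Lambda(S)=\cosh\big(k\,\vartheta(t_+/t_-)\big),\qquad
\frac2{\sqrt t}\le\vartheta(t):=\ln\frac{\sqrt t+1}{\sqrt t-1}\le\frac2{\sqrt t-1}.
\end{equation}

The method keeps a subspace $U$, stored as a basis matrix $V$ together with $AV$. Let
\[
G=V(V^TAV)^{-1}V^T,\qquad M=\Big(G+\frac6aI\Big)^{-1},\qquad K=1+\frac{6L}a,
\]
with $G=0$ if $U=\{0\}$. Since $A^{1/2}GA^{1/2}$ is an orthogonal projector, we have $GAG=G$ and $0\preceq G\preceq A^{-1}$. Thus, for every $U$,
\begin{equation}\label{Mup}
M^{-1}\preceq A^{-1}+\frac6aI\qquad\text{and}\qquad A\preceq KM.
\end{equation}
An accelerated method in the metric $M$ would also need $M\preceq A$, which may be false. The following procedure checks the inverse form of this inequality on one vector.

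\medskip
\noindent\textbf{Test$(y)$.} Set $\hat y=y-AGy$ and compute $A\hat y,\dots,A^{D+1}\hat y$. Look for a polynomial $\psi$ with
\begin{equation}\label{test}
\deg\psi\le D,\qquad \psi\ge1\ \text{on }[0,a/2],\qquad \|\psi(A)\hat y\|\le\|\hat y\|/\kappa.
\end{equation}
If one exists, write $\psi(t)/\psi(0)=1-tq(t)$, \emph{accept}, and return $z=Gy+q(A)\hat y$. Otherwise \emph{reject}, and replace $U$ by $U+\spn\{\hat y,A\hat y,\dots,A^D\hat y\}$.
\medskip

A test costs $D+1$ products. These also provide $Az$, or the action of $A$ on the enlarged subspace. Note that $\hat y$ is orthogonal to the current $U$, and that $\hat y\ne0$ in a rejection.

\begin{lemma}\label{lmacc}
If Test$(y)$ accepts, then
\[
y^TA^{-1}y\le y^TM^{-1}y-\frac3a\|y\|^2\qquad\text{and}\qquad\|y-Az\|^2\le\frac12\|y\|^2.
\]
\end{lemma}

\begin{proof}
Let $\sigma=\hat y^TA^{-1}\hat y$. From $GAG=G$ we get $\sigma=y^T(A^{-1}-G)y=y^TA^{-1}\hat y$. Also $\|\hat y\|^2\le L\sigma$. By \eqref{test}, the component of $\hat y$ along the eigenvectors with eigenvalues below $a/2$ has norm at most $\|\hat y\|/\kappa$. Therefore
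\[
\|A^{-1}\hat y\|^2\le\frac2a\sigma+\frac{\|\hat y\|^2}{\mu^2\kappa^2}\le\Big(\frac2a+\frac1L\Big)\sigma\le\frac3a\sigma.
\]
The Cauchy--Schwarz inequality gives $\sigma^2\le\frac3a\sigma\|y\|^2$, so $\sigma\le\frac3a\|y\|^2$. This is the first claim. Since $y-Az=\psi(A)\hat y/\psi(0)$ and $\psi(0)\ge1$, we also have
\[
\|y-Az\|^2\le\frac{L\sigma}{\kappa^2}\le\frac{3\mu}{\kappa a}\|y\|^2\le\frac38\|y\|^2. \qedhere
\]
\end{proof}

The clusters enter the analysis only through the next lemma.

\begin{lemma}\label{lmrej}
Suppose that $A\in\cA(E,r,\mu)$ for a compact set $E\subset[a,L]$, and that $D\ge8\,d(E,1/\kappa)$. Then any sequence of tests contains at most $4r$ rejections.
\end{lemma}

\begin{proof}
Let $p$ be the polynomial of Lemma~\ref{lmalt} for $k=d(E,\kappa^{-4})$, and let $\delta=\delta_k(E)\le\kappa^{-4}$. By \eqref{power}, $2\deg p\le D$. Put $t_0=\min E\ge a$. The polynomial $p$ is a product of factors $1-t/\zeta$ with $\zeta\ge t_0$, so it is positive and nonincreasing on $[0,t_0)$. Since $(1-t_0/(2\zeta))^2\ge1-t_0/\zeta$, we have
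\[
p(a/2)^2\ge p(t_0/2)^2\ge p(t_0)=\delta.
\]
The matrix $B=p(A)^2$ has all its eigenvalues in $[0,1]$, and at most $r$ of them exceed $\delta^2$.

Suppose that there are $J=4r+1$ rejections, and let $\hat y_1,\dots,\hat y_J$ be the corresponding vectors $\hat y$, scaled to unit length. The polynomial $p/p(a/2)$ satisfies the first two conditions in \eqref{test}, so it violates the third. Hence
\[
\hat y_j^TB\hat y_j>p(a/2)^2\kappa^{-2}\ge\delta^{3/2}.
\]
At the $j$-th rejection, $U$ already contains $B\hat y_1,\dots,B\hat y_{j-1}$, and $\hat y_j\perp U$. So the distance from $B\hat y_j$ to the span of these vectors exceeds $\delta^{3/2}$. The $J$-dimensional volume spanned by $B\hat y_1,\dots,B\hat y_J$ therefore exceeds $\delta^{3J/2}$. This volume is at most the product of the $J$ largest eigenvalues of $B$, which is at most $\delta^{2(J-r)}$. We obtain $\delta^{6r+3/2}<\delta^{6r+2}$, which is impossible for $0\le\delta<1$.
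\end{proof}

\subsection{The algorithm}

The state of the method is a triple $(x,w,h)$. Here $x\in\Omega$ is the current iterate, $h$ is an affine function that plays the role of a multiplier term, and $w\in\R^n$ approximates the unconstrained minimizer of $f+h$. Let $\alpha=K^{-1/2}$ and $\|\xi\|_M^2=\xi^TM\xi$. One \emph{step} replaces $(x,w,h)$ by $(x^+,w^+,h^+)$, where
\begin{equation}\label{step}
\begin{aligned}
v&=w-M^{-1}\nabla(f+h)(w),\qquad u=\frac{x+\alpha v}{1+\alpha},\\
x^+&=\arg\min_{\xi\in\Omega}\Big\{\nabla f(u)^T(\xi-u)+\frac K2\|\xi-u\|_M^2\Big\},\\
\ell(\xi)&=\big(KM(u-x^+)-\nabla f(u)\big)^T(\xi-x^+),\\
w^+&=(1-\alpha)w+\alpha u,\qquad h^+=(1-\alpha)h+\alpha\ell.
\end{aligned}
\end{equation}
The optimality condition for $x^+$ says that $\ell\le0$ on $\Omega$. We call the step \emph{regular} if the vector $s=u-w$ satisfies $s^TAs\ge s^TMs$. Since $Aw$ can be updated along with $w$, the step and this check need only the product $Au$.

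\begin{algorithm}[ht]
\caption{Accelerated gradient projection with spectral tests}\label{al1}
\begin{algorithmic}[1]
\STATE Set $U=\{0\}$, $x=w=x_0$, $h(\xi)=-\nabla f(x_0)^T(\xi-x_0)$ and $k=0$.
\WHILE{$k<\sqrt K\ln(2/\epsilon)$}
\STATE Save $(x,w,h)$, and let $M$ correspond to the current $U$.
\STATE Take $D$ steps \eqref{step}, stopping at the first step that is not regular.
\STATE Set $y=Ms$ if there was such a step, and $y=\nabla(f+h)(w)$ otherwise.
\IF{Test$(y)$ accepts and returns $z$}
\STATE $w\leftarrow w-z$ and $k\leftarrow k+D$.
\ELSE
\STATE Restore the saved $(x,w,h)$ and keep the enlarged $U$.
\ENDIF
\ENDWHILE
\STATE Return $x$.
\end{algorithmic}
\end{algorithm}

\begin{remark}
The convex problems in \eqref{test} and \eqref{step} require no further products, and we assume that they are solved exactly. If $E$ is known, the test may try only $\psi=p/p(a/2)$ and, on rejection, add only $p(A)^2\hat y$ to $U$. The proofs of Lemmas~\ref{lmacc} and~\ref{lmrej} are unchanged, and $M$ then differs from a multiple of $I$ by a matrix of rank at most $4r$. Projections in such metrics are studied in \cite{becker}.
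\end{remark}

\section{Convergence}\label{sec3}

For a given state and a given $M$, define the model
\[
\phi(\xi)=(f+h)(\xi)-\frac12(\xi-w)^T(A-M)(\xi-w).
\]
It is a quadratic with Hessian $M$, and its minimizer is the point $v$ in \eqref{step}. With $y=\nabla(f+h)(w)$ and minima taken over $\R^n$,
\begin{equation}\label{minphi}
\min\phi=\min(f+h)-\frac12y^T(M^{-1}-A^{-1})y.
\end{equation}
The next lemma is the estimate sequence argument of \cite{nesterov}, arranged so that $M\preceq A$ is used only along $s$.

\begin{lemma}\label{lmstep}
If $f(x)\le\min\phi$ and the step is regular, then $f(x^+)\le\min\phi^+$, where $\phi^+$ is the model of the new state.
\end{lemma}

\begin{proof}
Let $g=K(u-x^+)$ and $c=f(u)+\nabla f(u)^T(x^+-u)+\|g\|_M^2/K$. By \eqref{Mup}, $c\ge f(x^+)+\|g\|_M^2/(2K)$. For every $\xi$,
\[
f(u)+\nabla f(u)^T(\xi-u)+\ell(\xi)=c+g^TM(\xi-u).
\]
Convexity of $f$ and $\ell(x)\le0$ thus give $f(x)\ge c+g^TM(x-u)$. The same identity shows that
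\[
\phi_u(\xi):=(f+\ell)(\xi)-\frac12(\xi-u)^T(A-M)(\xi-u)=c+g^TM(\xi-u)+\frac12\|\xi-u\|_M^2.
\]
By the definitions of $w^+$ and $h^+$,
\[
\phi^+=(1-\alpha)\phi+\alpha\phi_u+\frac{\alpha(1-\alpha)}2s^T(A-M)s\ge(1-\alpha)\phi+\alpha\phi_u.
\]
By assumption, $\phi(\xi)\ge f(x)+\frac12\|\xi-v\|_M^2$. Put $\bar v=(1-\alpha)v+\alpha u$. Since $x-u=\alpha(u-v)$, we have $(1-\alpha)(x-u)+\alpha(\xi-u)=\alpha(\xi-\bar v)$. Using the convexity of $\|\cdot\|_M^2$, we conclude that
\[
\phi^+(\xi)\ge c+\alpha g^TM(\xi-\bar v)+\frac12\|\xi-\bar v\|_M^2\ge c-\frac{\alpha^2}2\|g\|_M^2\ge f(x^+). \qedhere
\]
\end{proof}

\begin{theorem}\label{thup}
Let $\mu I\preceq A\preceq LI$ with $\kappa\ge4$. For every $a\in[2\mu,L]$, $D\ge1$ and $\epsilon\in(0,1)$, Algorithm~\ref{al1} terminates with a point $x\in\Omega$ satisfying \eqref{acc}. Under the conditions of Lemma~\ref{lmrej}, it uses at most
\[
1+3D(4r+1)+8\sqrt{L/a}\,\ln(2/\epsilon)
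\]
products with $A$.
\end{theorem}

\begin{proof}
We claim that, whenever the condition of the loop is evaluated,
\begin{equation}\label{inv}
f(x)\le\min(f+h)-\frac3a\|\nabla(f+h)(w)\|^2.
\end{equation}
Initially $w=x_0$ minimizes $f+h$ with value $f(x_0)$, so \eqref{inv} holds. The inequality does not involve $U$. Hence it survives a rejection, after which the saved state is restored.

Consider now one pass through the loop. If a step is not regular, then $y=Ms$ satisfies
\[
y^TA^{-1}y\ge2y^Ts-s^TAs>s^TMs=y^TM^{-1}y,
\]
so the test rejects by Lemma~\ref{lmacc}. Thus in an accepted pass all $D$ steps are regular. By \eqref{inv}, \eqref{minphi} and \eqref{Mup}, we have $f(x)\le\min\phi$ at the start of the pass. By Lemma~\ref{lmstep}, this still holds after the $D$ steps. Then \eqref{minphi} and Lemma~\ref{lmacc} give
\[
f(x)\le\min(f+h)-\frac3{2a}\|y\|^2\le\min(f+h)-\frac3a\|y-Az\|^2.
\]
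As $y-Az=\nabla(f+h)(w-z)$, the claim follows.

Each rejection increases $\dim U$, so the algorithm terminates. At termination, $h$ equals $(1-\alpha)^kh_0$ plus a function that is nonpositive on $\Omega$, where $h_0$ is the initial $h$. Optimality of $x^*$ gives $\frac12\|x_0-x^*\|_A^2\le f(x_0)-f^*$, and so
\[
h_0(x^*)=f(x_0)-f^*+\frac12\|x_0-x^*\|_A^2\le2(f(x_0)-f^*).
\]
By \eqref{inv}, $f(x)-f^*\le h(x^*)\le2e^{-\alpha k}(f(x_0)-f^*)$, which yields \eqref{acc}.

Let $T=\sqrt K\ln(2/\epsilon)$. There are $\lceil T/D\rceil$ accepted passes and, by Lemma~\ref{lmrej}, at most $4r$ rejected ones. A pass costs at most $2D+1\le3D$ products, and the initialization costs one. The total is at most $1+3D(4r+1)+3T$, and $3\sqrt K\le8\sqrt{L/a}$.
\end{proof}

Since the output is correct for all values of $a$ and $D$, the clusters need not be known.

\begin{corollary}\label{cor}
There is a method that is given no spectral information except bounds $\mu I\preceq A\preceq LI$ with $\kappa\ge4$, and that achieves \eqref{acc} with
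\[
O\Big(\ln^2\kappa\ \min_{1\le r<n}\Big\{r\,d\big(\{\lambda_{r+1},\dots,\lambda_n\},1/\kappa\big)+\sqrt{\frac L{\lambda_{r+1}}}\,\ln\frac2\epsilon\Big\}\Big)
\]
products, for every $n\ge2$ and $\epsilon\in(0,1)$.
\end{corollary}

\begin{proof}
Run Nesterov's method and the copies of Algorithm~\ref{al1} with $a=2^i\mu\in[2\mu,L]$ and $D=2^j\in[1,16\kappa^2]$. Give these $O(\ln^2\kappa)$ runs one product each in turn, and stop when one of them finishes. Fix $r$ and let $E=\{\lambda_{r+1},\dots,\lambda_n\}$. If $\lambda_{r+1}<2\mu$, the bound follows from \eqref{nest}. Otherwise, powers of $1-t/L$ show that $d(E,1/\kappa)\le\lceil\kappa\ln\kappa\rceil\le\kappa^2$. So some copy has $\lambda_{r+1}/2<a\le\lambda_{r+1}$ and $8\le D/d(E,1/\kappa)<16$, and Theorem~\ref{thup} applies to it.
\end{proof}

\section{Lower bounds}\label{sec4}

From now on $a=\min E$, $L=\max E$, and \eqref{stand} holds.

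\subsection{Reduction to subspaces}

Let $\hat A\in\cA(E,r,\mu)$ act on an orthogonal sum $\cX\oplus\cY$, and let $0\ne\hat b\in\cX$. The space $\cX$ will hold the free variables and $\cY$ the active ones. Put $\hat f(x)=\frac12x^T\hat Ax-\hat b^Tx$ and $\hat f^*=\min_{\cX}\hat f<0$. For $x\in\cX$, the relative error is
\[
\operatorname{err}(x)=\frac{\hat f(x)-\hat f^*}{\hat f(0)-\hat f^*}.
\]
We call a subspace \emph{split} if it is the sum of its intersections with $\cX$ and $\cY$.

\begin{lemma}\label{lmres}
Let $\cF_0\subset\dots\subset\cF_k$ be split subspaces with $\hat b\in\cF_0$ and $\hat A\cF_j\subset\cF_{j+1}$ for $j<k$. If $\operatorname{err}(x)>\epsilon$ for all $x\in\cF_k\cap\cX$, then $N>k$.
\end{lemma}

\begin{proof}
Scale $\hat b$ so that the minimizer of $\hat f$ on $\cX$ has norm less than one. Adjoin $k+1$ new orthonormal vectors to each of $\cX$ and $\cY$, and identify the enlarged spaces with the two blocks of $\R^n=\R^{n_1}\oplus\R^{n_2}$. Let $A_0$ equal $\hat A$ on the old space and $LI$ on the new vectors. Take
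\[
\Omega=[-1,1]^{n_1}\times[0,1]^{n_2},\qquad x_0=0,\qquad b=(\hat b,-\beta\mathbf 1),\qquad\beta>L\sqrt n.
\]
We use matrices $A=QA_0Q^T$, where $Q$ is orthogonal, block diagonal and fixes $\hat b$. For each of them, the last $n_2$ partial derivatives of $f$ are positive on $\Omega$. Hence $f^*=\hat f^*$, strict complementarity holds, and $x_0$ lies on the optimal face.

Consider a method with at most $k$ products. We may assume that it makes exactly $k$ queries, and we regard its output as query $k+1$. Let $\mathcal S_j$ be spanned by the first $j$ new vectors of both blocks. Put $\cW_j=\cF_j\oplus\mathcal S_j$, $\cZ_j=\cF_{j-1}\oplus\mathcal S_j$ and $\cZ_0=\{0\}$. We construct $Q_0=I,Q_1,\dots,Q_{k+1}$ such that the first $j$ queries on $Q_jA_0Q_j^T$ lie in $Q_j\cZ_j$.

Given $Q_j$ with $j\le k$, let $v$ be query $j+1$. Since $\cW_j$ is split, $Q_j^Tv$ is the sum of a vector in $\cW_j$ and two vectors $v_1,v_2\perp\cW_j$, one in each block. Choose a block diagonal orthogonal matrix $H$ that fixes $\cW_j$ pointwise, such that $v_1$ and $v_2$ are multiples of the images of the $(j+1)$-st new vectors. Set $Q_{j+1}=Q_jH$. Because $\cZ_j+A_0\cZ_j\subset\cW_j$, the first $j$ answers are unchanged. Hence so are the first $j+1$ queries, and they lie in $Q_{j+1}\cZ_{j+1}$.

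For $Q=Q_{k+1}$, the output lies in $\Omega\cap Q\cZ_{k+1}$. Setting its second block to zero does not increase $f$. The result is $Q(x+x')$ with $x\in\cF_k\cap\cX$ and $x'\in\mathcal S_{k+1}$, and its objective value is $\hat f(x)+\frac L2\|x'\|^2\ge\hat f(x)$. Thus \eqref{acc} fails.
\end{proof}

\subsection{Chains with prescribed spectra}

For a finite set $S\subset(0,\infty)$ with at least two points we have $\Lambda(S)>1$. Define $\gamma(S)>0$ by $\cosh\gamma(S)=\Lambda(S)$. Active bounds allow us to connect several hard unconstrained problems in series. Their lengths add, and so do the numbers $\gamma$.

\begin{theorem}\label{thchain}
Let $S_1,\dots,S_q$ be finite subsets of $E\cup\{\mu\}$, not necessarily distinct, each with at least two points. Suppose that at most $r$ of them contain $\mu$. If $\epsilon<\cosh^{-2}\big(\sum_i\gamma(S_i)\big)$, then
\[
N\ge\sum_{i=1}^q(|S_i|-1).
\]
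\end{theorem}

\begin{proof}
Write $m_i=|S_i|-1$, $\gamma_i=\gamma(S_i)$ and $\Gamma=\sum_i\gamma_i$. Let $J_i$ be the diagonal matrix with entries $t\in S_i$, and let $\hat A=J_1\oplus\dots\oplus J_q$. Using the coefficients $c_t$ of $S_i$, define vectors $u_i$ and $v_i$ in the $i$-th block by
\[
u_i(t)=\big(t|c_t|/\sinh\gamma_i\big)^{1/2},\qquad v_i(t)=\operatorname{sign}(c_t)\,u_i(t).
\]
Then $v_i^TJ_i^ju_i=\sum_tc_tt^{j+1}/\sinh\gamma_i$. By \eqref{lagr},
\begin{gather}
v_i^TJ_i^ju_i=0\qquad(0\le j<m_i),\label{delay}\\
v_i^TJ_i^{-1}u_i=1/\sinh\gamma_i,\qquad u_i^TJ_i^{-1}u_i=v_i^TJ_i^{-1}v_i=\coth\gamma_i.\label{port}
\end{gather}
Let $\cY=\spn\{u_{i+1}-v_i:1\le i<q\}$, $\cX=\cY^\perp$ and $\hat b=u_1$. By \eqref{delay}, $\hat b\in\cX$.

For $k=m_1+\dots+m_{i-1}+j$ with $0\le j<m_i$, let $\cF_k$ be the sum of the first $i-1$ blocks and $\spn\{u_i,J_iu_i,\dots,J_i^ju_i\}$. The vector $u_{l+1}-v_l$ belongs to $\cF_k$ if $l<i$. By \eqref{delay}, it is orthogonal to $\cF_k$ if $l\ge i$. So $\cF_k$ is split. Moreover, $\hat A$ maps each of these subspaces into the next, and all of them are orthogonal to $v_q$. By Lemma~\ref{lmres} with $k=\sum_im_i-1$, it suffices to show that
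\begin{equation}\label{exact}
\min\{\operatorname{err}(x):x\in\cX,\ x\perp v_q\}=\cosh^{-2}\Gamma.
\end{equation}

For any subspace $\cY'$, Lagrange duality gives
\[
-2\min_{x\perp\cY'}\hat f(x)=\min_{\nu\in\cY'}(\hat b+\nu)^T\hat A^{-1}(\hat b+\nu).
\]
We use this for $\cY'=\cY$ and for $\cY'=\cY+\spn\{v_q\}$. In both cases $\hat b+\nu=\sum_i(z_{i-1}u_i-z_iv_i)$ with $z_0=1$ and $z_1,\dots,z_{q-1}$ free. In the first case $z_q=0$, and in the second $z_q$ is free. By \eqref{port}, the quantity to be minimized is
\[
\sum_{i=1}^q\frac{(z_{i-1}^2+z_i^2)\cosh\gamma_i-2z_{i-1}z_i}{\sinh\gamma_i}.
\]
The $i$-th term is the minimum of $\int(z'^2+z^2)$ over functions $z$ on an interval of length $\gamma_i$ with end values $z_{i-1}$ and $z_i$. We are therefore minimizing $\int_0^\Gamma(z'^2+z^2)$ subject to $z(0)=1$. With $z(\Gamma)=0$, the minimizer is $\sinh(\Gamma-t)/\sinh\Gamma$ and the value is $\coth\Gamma$. With a free end, the minimizer is $\cosh(\Gamma-t)/\cosh\Gamma$ and the value is $\tanh\Gamma$. So the left side of \eqref{exact} equals $(\coth\Gamma-\tanh\Gamma)/\coth\Gamma=\cosh^{-2}\Gamma$.
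\end{proof}

\begin{corollary}\label{corchain}
Let $q_0=\lfloor\frac18(\sqrt{L/a}-1)\ln(1/\epsilon)\rfloor$. Then $N\ge\max\{1,q_0\}$. If $\eta=8r^2\mu/a<1$, then $N\ge r\,d(E,\eta)+q_0$.
\end{corollary}

\begin{proof}
The pair $\{a,L\}$ has $\Lambda=(L+a)/(L-a)\le3$, so a single pair gives $N\ge1$. Since $\cosh\Gamma<e^\Gamma$, Theorem~\ref{thchain} applies whenever $\Gamma\le\frac12\ln(1/\epsilon)$. By \eqref{cheb}, $q_0$ pairs contribute $q_0\vartheta(L/a)\le\frac14\ln(1/\epsilon)$ to $\Gamma$. Hence $N\ge q_0$.

Let $m=d(E,\eta)\ge1$. Since $\delta_{m-1}(E)>\eta$, Lemma~\ref{lmalt} gives a set $S'\subset E$ of $m$ points with $\Lambda(S')<1/\eta$. Put $S=S'\cup\{\mu\}$. Adding the point $\mu$ multiplies each $|c_t|$, $t\in S'$, by $\mu/(t-\mu)\le2\mu/a$. The coefficients of $S$ sum to one, so
\[
1+\frac12\gamma(S)^2\le\Lambda(S)\le1+\frac{4\mu}a\Lambda(S')\le1+\frac1{2r^2}.
\]
Thus $r$ copies of $S$ contribute at most $1\le\frac14\ln(1/\epsilon)$ to $\Gamma$. Apply Theorem~\ref{thchain} to these copies together with the $q_0$ pairs.
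\end{proof}

\subsection{Small eigenvalues without separation}

The second bound of Corollary~\ref{corchain} requires $r<\sqrt{a/(8\mu)}$. For larger $r$ we use another construction. Take a finite family of points $z=(\lambda,\theta)$, with $\lambda\in E\cup\{\mu\}$ and $\lambda\le\theta\le L$, and real numbers $\tau_z$ that are not all zero. Let $\hat A$ be the direct sum of the blocks
\begin{equation}\label{block}
\begin{pmatrix}\theta&\beta_z\\ \beta_z&L+\lambda-\theta\end{pmatrix},\qquad\beta_z=\sqrt{(\theta-\lambda)(L-\theta)},
\end{equation}
one for each $z$. This block has eigenvalues $\lambda$ and $L$. Let $\cX$ and $\cY$ consist of the first and second coordinates of the blocks, and let $\hat b\in\cX$ have entries $\hat b_z=\sqrt{\theta|\tau_z|}$.

\begin{lemma}\label{lmblock}
Let $x\in\cX$ have entries $\hat b_zP(z)$ for a polynomial $P(\lambda,\theta)$, and let $R=1-\theta P$. If $\sum_z\tau_zR(z)=1$, then $\operatorname{err}(x)\ge(\sum_z|\tau_z|)^{-2}$.
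\end{lemma}

\begin{proof}
On $\cX$ the Hessian of $\hat f$ is diagonal with entries $\theta$. Hence $\operatorname{err}(x)=\sum_z|\tau_z|R(z)^2/\sum_z|\tau_z|$, and the Cauchy--Schwarz inequality gives the result.
\end{proof}

\begin{theorem}\label{thtwo}
If an integer $k\ge1$ satisfies $k\le\frac1{16}(\sqrt\kappa-1)\ln(1/\epsilon)$ and $k<d(E,e^{-r})$, then $N\ge k$.
\end{theorem}

\begin{proof}
For any family as above, let $\cF_j$ consist of the vectors with blocks $\hat b_z\,(P(z),\beta_z\tilde P(z))$, where $P$ and $\tilde P$ have total degrees at most $j$ and $j-1$, with $\tilde P=0$ if $j=0$. These subspaces are split and contain $\hat b$. Since $\beta_z^2$ is a quadratic polynomial in $z$, we have $\hat A\cF_j\subset\cF_{j+1}$. A point of $\cF_{k-1}\cap\cX$ corresponds to a polynomial $R=1-\theta P$ of total degree at most $k$ with $R(\mu,0)=1$. We shall choose the family so that $\sum_z\tau_zR(z)=1$ for all such $R$.

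Let $s_l=\sin^2\frac{\pi l}{4k}$ and $\theta_l=\mu+(L-\mu)s_l$ for $0\le l\le2k$. The $\theta_l$ are the Chebyshev points of $[\mu,L]$. By \eqref{cheb}, their coefficients $c_l$ in \eqref{lagr} satisfy
\[
\sum_l|c_l|=\cosh(2k\vartheta(\kappa))\le\epsilon^{-1/4}.
\]
If $r>2k$, put $W=1$. Otherwise let $W$ be the polynomial of Lemma~\ref{lmalt} for the degree $k$ and the set $[L(r/2k)^2,L]$. Then $|W|\le1$ on $[0,L]$. For $l\ge r$ we have $\theta_l\ge Ls_l\ge L(r/2k)^2$, so $|W(\theta_l)|\le2e^{-r}$ by \eqref{cheb}; if $r=2k$, this value is zero. Applying \eqref{lagr} to $W(\theta)R(\mu,\theta)$ gives
\begin{equation}\label{id1}
1=\sum_{l=0}^{2k}c_lW(\theta_l)R(\mu,\theta_l).
\end{equation}

This identity may use more than $r$ points with $\lambda=\mu$, so we replace those with $l\ge r$. Since $\delta_k(E)>e^{-r}$, there is a set $S\subset E$ of $k+1$ points with $\Lambda(S)<e^r$. The polynomial $\lambda\mapsto R(\lambda,\lambda+(L-\lambda)s_l)$ has degree at most $k$. Interpolation on $S$ gives
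\begin{equation}\label{id2}
R(\mu,\theta_l)=\sum_{t\in S}c'_t\,R\big(t,t+(L-t)s_l\big),\qquad c_t'=\prod_{t'\in S\setminus\{t\}}\frac{t'-\mu}{t'-t},
\end{equation}
where $\sum_t|c_t'|\le\Lambda(S)<e^r$. Substituting \eqref{id2} into \eqref{id1} for $l\ge r$, we obtain an identity $\sum_z\tau_zR(z)=1$ with $\sum_z|\tau_z|\le2\epsilon^{-1/4}$. At most $r$ of its points have $\lambda=\mu$, so $\hat A\in\cA(E,r,\mu)$. By Lemma~\ref{lmblock}, $\operatorname{err}\ge\sqrt\epsilon/4>\epsilon$ on $\cF_{k-1}\cap\cX$. Lemma~\ref{lmres} now gives $N>k-1$.
\end{proof}

When the clusters have positive length, \eqref{power} can be reversed up to a logarithm.

\begin{lemma}\label{lmthick}
Let $E$ be a union of intervals of length at least $\omega L>0$. Put $m=d(E,1/2)$ and $C=32e^3m^3L/(\omega a)$. Then $d(E,e^{-r})\ge rm/(2\ln C)$.
\end{lemma}

\begin{proof}
Take $p$ and $S=\{t_1<\dots<t_m\}$ from Lemma~\ref{lmalt} for the degree $m-1$. Then $\delta=\delta_{m-1}(E)>1/2$ and $\Lambda(S)<2$. Markov's inequality \cite{cheney}, applied repeatedly on an interval of $E$ of length $\omega L$ that contains $t_i$, gives $|p^{(j)}(t_i)|\le\delta\,(2m^2/(\omega L))^j$. By Taylor's formula,
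\[
2\delta=|p(t_{i+1})-p(t_i)|\le\delta\big(e^{2m^2(t_{i+1}-t_i)/(\omega L)}-1\big).
\]
Hence $t_{i+1}-t_i\ge\omega L/(2m^2)$.

Let $\Delta=\omega a/(8m^3)$ and $j\ge1$. Each $t_i$ is an endpoint of an interval of length $\Delta$ contained in $E$. Place a group of $j$ points with spacing $\Delta/j$ in this interval, and let $S^*$ be the set of all $jm$ points. For $t$ in group $i$ and $t'$ in group $l\ne i$,
\[
\frac{t'}{|t'-t|}\le\frac{1+1/(8m)}{1-1/(2m)}\cdot\frac{t_l}{|t_l-t_i|}\le e^{2/m}\frac{t_l}{|t_l-t_i|}.
\]
With $t$ and $t'$ ranging over a single group,
\[
\sum_t\prod_{t'\ne t}\frac{t'}{|t'-t|}\le\Big(\frac{Lj}\Delta\Big)^{j-1}\frac{2^{j-1}}{(j-1)!}\le\Big(\frac{2eL}\Delta\Big)^{j-1}.
\]
Therefore $\Lambda(S^*)\le e^{2j}(2eL/\Delta)^{j-1}\Lambda(S)^j<C^j$. It follows that $\delta_{jm-1}(E)>C^{-j}$, that is, $d(E,C^{-j})\ge jm$. If $r\ge\ln C$, take $j=\lfloor r/\ln C\rfloor$. Otherwise use $d(E,e^{-r})\ge m$.
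\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Part (i) follows from \eqref{nest} and Theorem~\ref{thup} with $D=8\,d(E,1/\kappa)$.

Since $N\ge1$, any bound $N\ge Y-1$ implies $N\ge Y/2$. Also $\sqrt{L/a}-1\ge\frac14\sqrt{L/a}$. So Corollary~\ref{corchain} always gives
\begin{equation}\label{hull}
N\ge\frac1{64}\sqrt{L/a}\,\ln(1/\epsilon).
\end{equation}
Under the condition in (ii), $\eta=8r^2\mu/a$ satisfies $\eta^2\le1/\kappa$. By \eqref{power}, $d(E,1/\kappa)\le2\,d(E,\eta)$. Hence Corollary~\ref{corchain} gives $N\ge\frac12r\,d(E,1/\kappa)$, which together with \eqref{hull} proves (ii).

For (iii), Theorem~\ref{thtwo} gives
\[
N\ge\frac12\min\Big\{\frac1{16}(\sqrt\kappa-1)\ln\frac1\epsilon,\ d(E,e^{-r})\Big\}.
\]
In Lemma~\ref{lmthick}, powers of $1-t/L$ show that $m\le\lceil L/a\rceil\le\kappa$, so $\ln C=O(\ln(\kappa/\omega))$. By \eqref{power}, $d(E,1/\kappa)\le m\lceil\log_2\kappa\rceil$. Thus $d(E,e^{-r})$ is at least a constant multiple of $r\,d(E,1/\kappa)/\ln^2(\kappa/\omega)$. Combining this with \eqref{hull} proves (iii). The last assertion of the theorem holds because all the instances come from Lemma~\ref{lmres} and have their spectra in $E\cup\{\mu\}$.
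\end{proof}

\section{Comparison with methods on the optimal face}\label{sec5}

Let $F$ be the set of free variables at $x^*$, and suppose that $x_0=0$ lies on the optimal face. The $k$-th iterate of CG on this face belongs to
\[
\mathcal K_k=\spn\{b_F,A_{FF}b_F,\dots,A_{FF}^{k-1}b_F\}\times\{0\}.
\]
We also consider the gradient projection framework used in \cite{birgin,hdlz},
\begin{equation}\label{gp}
x_{k+1}=x_k+t_k\big(P_\Omega(x_k-\alpha_k\nabla f(x_k))-x_k\big),\qquad\alpha_k>0,\quad0\le t_k\le1.
\end{equation}

\begin{theorem}\label{thface}
Let \eqref{stand} hold and let $\mu\le a^2/(64r^4L)$. There is a problem \eqref{eqpro} with the following properties.
\begin{itemize}
\item[(i)] The eigenvalues of $A$ are $\mu$, $a$ and $L$, with $\mu$ of multiplicity $r$, and $x_0=0$ lies on the optimal face.
\item[(ii)] No point of $\mathcal K_k$ satisfies \eqref{acc} if $k\le\frac r4(\sqrt{L/a}-1)\ln\kappa$.
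\item[(iii)] Every sequence \eqref{gp} with $f(x_k)\le f(x_0)$ for all $k$ satisfies $x_k\in\mathcal K_k$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $X=a/(2r^2\mu)$. The condition on $\mu$ gives $X\ge32r^2L/a\ge64$ and $X^2\ge\kappa$. Put $m=\lfloor r\ln X/\vartheta(L/a)\rfloor\ge1$. By \eqref{cheb} and $\ln X\le\sqrt X$, we have $m\le X/11$, so $m+1\le X/2$.

Let $S_1$ be the $r$ Chebyshev points of $[\mu,r^2\mu]$, with $S_1=\{\mu\}$ if $r=1$. Let $S_2$ be the $m+1$ Chebyshev points of $[a,L]$. By \eqref{cheb}, $\Lambda(S_1)\le\cosh2$ and $\Lambda(S_2)\le X^r$. For $t\in S_1$ and $t'\in S_2$ we have $t/t'\le1/(2X)$. Therefore $S=S_1\cup S_2$ satisfies
\[
\Lambda(S)\le\Lambda(S_1)\Big(1-\frac1{2X}\Big)^{-(m+1)}+\Lambda(S_2)X^{-r}\le\frac43\cosh2+1<7.
\]
Use the blocks \eqref{block} with the points $(\mu,\theta)$, $\theta\in S_1$, and $(a,\theta)$, $\theta\in S_2$. Let $\tau_z$ be the coefficient $c_\theta$ of $S$. List the coordinates of $\cX$ first, and take $A=\hat A$, $\Omega=\R^{|S|}\times[0,\infty)^{|S|}$ and $b=(\hat b,-\beta\mathbf1)$. Choose $\beta$ so large that the last $|S|$ partial derivatives of $f$ are positive on the bounded set $\{x\in\cX:\hat f(x)\le0\}$. Then $\cX$ is the optimal face, which proves (i), and (iii) follows by induction on $k$.

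A point of $\mathcal K_k$ has entries $\hat b_zP(\theta)$ with $\deg P<k$. If $k\le r+m=|S|-1$, then \eqref{lagr} and Lemma~\ref{lmblock} show that its relative error exceeds $1/49>e^{-4}$. Finally, $r+m\ge r\ln X/\vartheta(L/a)\ge\frac r4(\sqrt{L/a}-1)\ln\kappa$.
\end{proof}

Part (iii) covers every stepsize rule whose line search, monotone or not, keeps the objective below its initial value. Table~\ref{tb1} collects the resulting bounds. For $r$ of order $\sqrt{L/a}$, Algorithm~\ref{al1} needs order $\sqrt{L/a}$ products, whereas the methods on the face can need order $(L/a)\ln\kappa$ iterations. The bound for Algorithm~\ref{al1} also stays fixed as $\mu\to0$.

\begin{table}[ht]
\centering
\caption{Worst-case cost for the eigenvalues $\mu$ (multiplicity $r$), $a$ and $L\ge2a$, with $\mu\le a^2/(64r^4L)$ and $\epsilon=e^{-4}$.}\label{tb1}
\smallskip
\begin{tabular}{|l|l|l|}
\hline
constraints & method & cost\\
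\hline
none & CG & at most $3$ iterations\\
bounds & CG on the optimal face & $\Omega(r\sqrt{L/a}\,\ln\kappa)$ iterations\\
bounds & \eqref{gp} with $f(x_k)\le f(x_0)$ & $\Omega(r\sqrt{L/a}\,\ln\kappa)$ iterations\\
bounds & Algorithm~\ref{al1} with $D=16$ & $O(r+\sqrt{L/a})$ products\\
bounds & any deterministic method & $\Omega(r+\sqrt{L/a})$ products\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}\label{sec6}

For Hessians with $r$ small eigenvalues and the remaining spectrum in a compact set $E$, we have bounded the number of products needed for bound constrained quadratic minimization from above and below. Under \eqref{stand}, the bounds agree up to a constant when the small eigenvalues are well separated from $E$. They agree up to logarithmic factors when $E$ consists of intervals. The gaps of $E$ do not improve the linear rate, but they set the cost of each small eigenvalue. Methods confined to the Krylov spaces of the optimal face can lose this benefit.

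Several questions remain open. The bounds are not shown to match when $E$ has very short components and $\mu$ is not small compared with $a/r^2$. The lower bounds concern deterministic methods and allow arbitrary multiplicities in $E$, so they do not cover randomized methods or classes with a limited number of large eigenvalues. Finally, the analysis counts only products in exact arithmetic, and we have not studied the practical performance of Algorithm~\ref{al1}.

\end{document}
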